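\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{Adaptive Diffusive Coupling under Homogeneous White Noise\\ Computes Spanning Tree Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the link weights of an adaptively synchronized network measure, and answer the question when the nodes are driven by independent white noises of equal intensity. Under a matching condition on the input and output matrices and a growth condition on the node dynamics, the normalized square of each weight converges almost surely to the probability that the link belongs to a weighted random spanning tree. The limit does not depend on the node dynamics, and equals one exactly for the links whose removal disconnects the graph. For consensus dynamics, we next show that the mean square error of the weights per node is bounded uniformly over all times and all connected graphs. Finally, for identical scalar nodes with dissipative polynomial dynamics, we determine the weights up to a vanishing error.
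\end{abstract}

\section{Introduction}

A simple way to synchronize a network is to let each link raise its weight at a rate proportional to the squared disagreement of its endpoints. This law was analyzed for full-state coupling in \cite{delellis,yu}. Shafi and Arcak \cite{SA} extended it to output coupling, to multiple graphs, and to reaction-diffusion equations. In a simulation of bistable nodes on a barbell graph, they observed that the bottleneck link acquired the largest weight, and they suggested that adaptation gives insight into the crucial links of a network. This raises a question that the synchronization theorems leave open: what property of a link, if any, does its adapted weight measure?

Several lines of work bear on this question. Weights produced by a node-based adaptive law were related to node degrees in \cite{zhou}, and distributed laws designed to optimize Laplacian eigenvalues were given in \cite{kempton}. It is classical that disturbances can make adaptive gains drift \cite{ioannou}, and growth of the coupling between noisy bistable oscillators is noted in \cite{semenov}. For \emph{fixed} weights, the covariance of a noisy consensus network is proportional to the pseudoinverse of the Laplacian, which was used to infer topology in \cite{ren}. Separately, the probability that a link belongs to a random spanning tree has been proposed as a measure of its importance \cite{teixeira}.

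Without noise, the adapted weights depend on the initial condition, and the bottleneck may even receive the smallest weight (Example \ref{barbell}). In this note we show that independent white noises of equal intensity, however weak, remove this dependence. Under a matching condition and a growth condition, Theorem \ref{limit} gives
$$
\frac{k_e(t)^2}{\sigma^2\gamma_e\,t}\ \longrightarrow\ \Pr\{e\mbox{ belongs to the random spanning tree}\}\quad\mbox{almost surely},
$$
where $k_e$ is the weight of link $e$, $\gamma_e$ is its adaptation gain, and $\sigma$ is an effective noise intensity. The tree is drawn according to the limiting weight profile, which maximizes the weighted number of spanning trees under a quadratic budget. The nodes may be nonlinear, nonidentical, and coupled through only part of their state.

To our knowledge, the limiting profile of this law has not been identified before. It does not follow from the covariance formula for fixed weights alone, since here the weights are unbounded and are in feedback with the fluctuations that drive them. We also obtain two sharper results. For consensus dynamics, Theorem \ref{uniform} shows that the probabilities are learned with average relative error $O(t^{-1/2})$, with a constant that depends on neither the size, the degrees, nor the spectral gap of the graph. The closest result of this kind that we know is the local sampling algorithm of \cite{LOG}, which estimates the logarithm of the number of spanning trees, per node, of a fixed unweighted graph. For identical scalar nodes with dissipative polynomial dynamics, including those simulated in \cite{SA}, Theorem \ref{constant} shows that the weights are deterministic up to a vanishing error. We do not treat unequal noise intensities or the PDE model of \cite{SA}.

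\section{Compartmental SDEs}

Let $\mathcal{G}$ be a simple, undirected, connected graph with $N\ge2$ nodes and $M$ links. We consider the model of \cite{SA} with additive noise and possibly nonidentical nodes:
\begin{align}
dx_i&=\Big(f_i(x_i)+B\sum_{j=1}^Nk_{ij}(y_j-y_i)\Big)dt+D\,dW_i,\qquad y_i=Cx_i,\label{sys}\\
\dot k_e&=\gamma_e|y_i-y_j|^2\qquad\mbox{for each link } e=\{i,j\}.\label{update}
\end{align}
Here $x_i\in\R^n$, $y_i\in\R^p$, the $f_i$ are locally Lipschitz, and the $W_i$ are independent standard vector Brownian motions. We set $k_{ij}=k_{ji}=k_e$ on links and $k_{ij}=0$ otherwise. The initial condition is deterministic with $k_e(0)\ge0$, the gains satisfy $0<\underline\gamma\le\gamma_e\le\overline\gamma$, and $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{match}
$B$ has full column rank, $PB=C^T$ for some $P=P^T>0$, and $CD\ne0$.
\end{assumption}

The identity $PB=C^T$ is the matching condition of \cite{SA}. The Jacobian inequality imposed there is not needed. Define
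$$
G:=CB=B^TPB>0,\qquad \sigma^2:=\mathrm{tr}\,(G^{-1}CDD^TC^T)>0,\qquad \Pi:=I-\tfrac1N\one\one^T.
$$
Let $\tilde Y$ and $U$ be the vectors obtained by stacking the $y_i$ and the $Cf_i(x_i)$, respectively, and applying $\Pi\otimes I_p$. Thus $\tilde Y$ is the output synchronization error.

Let $b_e\in\R^N$ be the column of the oriented incidence matrix for link $e$, and define
$$
L(k):=\sum_ek_eb_eb_e^T,\qquad \tau(k):=\sum_{\mathcal T}\prod_{e\in\mathcal T}k_e,
$$
where $\mathcal T$ ranges over the spanning trees of $\mathcal G$. For positive weights $k$, draw a tree with probability proportional to the product of its weights, and let $\pi_e(k)$ be the probability that it contains $e$. Kirchhoff's formula \cite[Chapter 4]{LP} states that
\begin{equation}\label{kirchhoff}
\pi_e(k)=k_e\frac{\partial\log\tau}{\partial k_e}=k_e\,b_e^TL(k)^+b_e,
\end{equation}
where $+$ denotes the pseudoinverse.

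By the Matrix-Tree Theorem, $\tau(k)$ is a principal minor of $L(k)$, so $\log\tau(k)-\sum_ek_e^2/(2\sigma^2\gamma_e)$ is strictly concave where it is finite. It attains its maximum over $k\ge0$. The maximizer has no zero entry, because the partial derivative in such an entry would be positive. Hence there is exactly one positive vector $w$ with
\begin{equation}\label{profile}
w_e^2=\sigma^2\gamma_e\,\pi_e(w)\qquad\mbox{for every link }e.
\end{equation}
Since $\sum_e\pi_e=N-1$, this vector maximizes $\tau(k)$ over $k\ge0$ subject to $\sum_ek_e^2/\gamma_e=\sigma^2(N-1)$. The probabilities $\pi_e(w)$ depend only on $\mathcal G$ and the ratios of the gains. We write $L:=L(w)$ and denote the effective resistance of $e$ by $R_e:=b_e^TL^+b_e$, so that (\ref{profile}) reads
\begin{equation}\label{wR}
w_e=\sigma^2\gamma_eR_e.
\end{equation}

\begin{theorem}\label{limit}
Consider (\ref{sys})-(\ref{update}) and suppose Assumption \ref{match} holds. For almost every sample path that is defined for all $t\ge0$ and satisfies $|U(t)|=o(t^{1/4})$,
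\begin{equation}\label{main}
\lim_{t\to\infty}\frac{k_e(t)^2}{\sigma^2\gamma_e\,t}=\pi_e(w)\qquad\mbox{for every link }e,
\end{equation}
and the outputs synchronize with $|\tilde Y(t)|=O(t^{-1/4}\sqrt{\log t})$. \hfill$\Box$
\end{theorem}

\noindent{\bf Proof of Theorem \ref{limit}:}
In all proofs we shift the clock so that the initial time is $t=1$. We write $c$ for constants that depend only on $B,C,D,\underline\gamma,\overline\gamma$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants implicit in $O(\cdot)$ may depend on the whole system and on the sample path.

The synchronization error satisfies
\begin{equation}\label{output}
d\tilde Y=\big(-(L(k)\otimes G)\tilde Y+U\big)dt+(\Pi\otimes CD)\,dW.
\end{equation}
We compare it with a Gaussian process driven by the same noise, whose weights are $\ell(t):=w\sqrt t$:
$$
d\Xi=-(L(\ell)\otimes G)\,\Xi\,dt+(\Pi\otimes CD)\,dW,\qquad\Xi(1)=0.
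$$
Define $z_e:=(b_e^T\otimes I)\tilde Y$, $\zeta_e:=(b_e^T\otimes I)\Xi$, and
$$
S_e(t):=\int_1^t\big(\gamma_e|\zeta_e|^2-\dot\ell_e\big)ds,\qquad \nu_e:=b_e^T(L^+)^{7/5}b_e.
$$
We claim that $S_e(t)$ converges almost surely and that, with $r_e(t):=S_e(t)-S_e(\infty)$,
\begin{equation}\label{claim}
\big\||\zeta_e(t)|^2\big\|_4\le\frac{c\,w_e}{\sqrt t},\qquad
\|r_e(t)\|_4\le c\,\nu_e\,t^{-1/10},\qquad
\Big\|\sup_{t\ge1}|r_e(t)|\Big\|_4\le c\,\nu_e.
\end{equation}

To prove the claim, let $\lambda_2\le\dots\le\lambda_N$ be the positive eigenvalues of $L$, with orthonormal eigenvectors $\phi_j$. Let $g_\alpha$ be the eigenvalues of $G$, with orthonormal eigenvectors $\psi_\alpha$. Setting $q_\alpha:=|D^TC^T\psi_\alpha|^2$, we have $\sigma^2=\sum_\alpha q_\alpha/g_\alpha$ and
$$
\psi_\alpha^T\zeta_e=\sqrt{q_\alpha}\,\sum_j(b_e^T\phi_j)\,\xi_{j\alpha}.
$$
For fixed $\alpha$ the processes $\xi_{j\alpha}$ are independent. Each solves $d\xi=-\mu\sqrt t\,\xi\,dt+d\beta$, $\xi(1)=0$, with $\mu=g_\alpha\lambda_j$ and a standard Brownian motion $\beta$. Since $t^{3/2}-s^{3/2}\ge\sqrt t(t-s)$ for $s\le t$, its variance satisfies
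\begin{equation}\label{var}
v_\mu(t)=\int_1^te^{-\frac{4\mu}{3}(t^{3/2}-s^{3/2})}ds\le\min\Big\{t,\frac1{\mu\sqrt t}\Big\}\le\mu^{-\vartheta}t^{1-3\vartheta/2},\qquad0\le\vartheta\le1.
\end{equation}
The choice $\vartheta=1$ gives $\E|\zeta_e|^2\le\sigma^2R_e/\sqrt t$. The first bound in (\ref{claim}) follows from (\ref{wR}) because $\zeta_e$ is Gaussian.

Next, let $t'\ge t$. From (\ref{wR}),
$$
\E\big[S_e(t')-S_e(t)\big]=\gamma_e\sum_{\alpha,j}q_\alpha(b_e^T\phi_j)^2\int_t^{t'}\Big(v_\mu(s)-\frac1{2\mu\sqrt s}\Big)ds,\qquad\mu=g_\alpha\lambda_j.
$$
Since $\dot v_\mu=1-2\mu\sqrt s\,v_\mu$, the integral equals
$$
-\int_t^{t'}\frac{\dot v_\mu}{2\mu\sqrt s}\,ds=-\Big[\frac{v_\mu(s)}{2\mu\sqrt s}\Big]_t^{t'}-\int_t^{t'}\frac{v_\mu}{4\mu s^{3/2}}\,ds,
$$
and (\ref{var}) with $\vartheta=2/5$ bounds its magnitude by $c\mu^{-7/5}t^{-1/10}$. Thus,
\begin{equation}\label{mean}
\big|\E[S_e(t')-S_e(t)]\big|\le c\,\nu_e\,t^{-1/10}.
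\end{equation}
For $s'\ge s$ we have $0\le\E[\xi(s)\xi(s')]\le v_\mu(s)e^{-\mu\sqrt s(s'-s)}$. Using (\ref{var}) with $\vartheta=9/10$, we get
$$
\int_t^{t'}\!\!\int_t^{t'}\big(\E[\xi(s)\xi(s')]\big)^2ds\,ds'\le\int_t^{t'}\frac{v_\mu(s)^2}{\mu\sqrt s}\,ds\le5\mu^{-14/5}\big(t^{-1/5}-t'^{-1/5}\big).
$$
The variance of the integrated square of a centered Gaussian process is twice the double integral of its squared covariance. Moreover, the $L^4$ and $L^2$ norms of Gaussian quadratic functionals are equivalent with a universal constant \cite[Theorem 5.10]{janson}. The triangle inequality over $j$ and $\alpha$ therefore shows that $\hat S_e:=S_e-\E S_e$ satisfies
$$
\|\hat S_e(t')-\hat S_e(t)\|_4\le c\,\nu_e\big(t^{-1/5}-t'^{-1/5}\big)^{1/2}.
$$
Kolmogorov's criterion \cite[Theorem I.2.1]{RY}, applied in the variable $t^{-1/5}\in(0,1]$, now implies that $\hat S_e$ converges almost surely and that $\|\sup_t|\hat S_e(t)|\|_4\le c\nu_e$. Together with (\ref{mean}), and after letting $t'\to\infty$, this proves (\ref{claim}).

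We now use the Lyapunov function of \cite{SA}, with the constant target weight replaced by a random, moving target. Let
$$
X:=\tilde Y-\Xi,\qquad\delta_e:=z_e-\zeta_e,\qquad\rho_e:=\max\{r_e,-\ell_e/2\},
$$
and
\begin{equation}\label{lyap}
V:=V_0+\sum_e\frac{(k_e-\ell_e-\rho_e)^2}{2\gamma_e},\qquad V_0:=X^T(I\otimes G^{-1})X.
\end{equation}
The correction $\rho_e$ depends on the future of the noise. This causes no difficulty, because the noise cancels in $X$ and we differentiate path by path. Note that $|\rho_e|\le|r_e|$, that $\rho_e$ is locally Lipschitz, and that for almost every $t$
$$
\dot k_e-\dot\ell_e-\dot\rho_e=\gamma_e\big(|z_e|^2-|\zeta_e|^2\big)+\eta_e,\qquad
\eta_e:=\big(\gamma_e|\zeta_e|^2-\dot\ell_e/2\big)\,1_{\{r_e<-\ell_e/2\}}.
$$
From (\ref{output}),
\begin{equation}\label{V0}
\dot V_0=-2\sum_e\delta_e^T(k_ez_e-\ell_e\zeta_e)+2X^T(I\otimes G^{-1})U.
\end{equation}
We substitute the identities
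$$
2\delta_e^T(k_ez_e-\ell_e\zeta_e)=(k_e+\ell_e)|\delta_e|^2+(k_e-\ell_e)\big(|z_e|^2-|\zeta_e|^2\big),\qquad|z_e|^2-|\zeta_e|^2=|\delta_e|^2+2\zeta_e^T\delta_e,
$$
and obtain
$$
\dot V=-\sum_e(k_e+\ell_e+\rho_e)|\delta_e|^2-2\sum_e\rho_e\zeta_e^T\delta_e+2X^T(I\otimes G^{-1})U+\sum_e\frac{(k_e-\ell_e-\rho_e)\eta_e}{\gamma_e}.
$$
Here $k_e+\ell_e+\rho_e\ge\ell_e/2$, and $-2\rho_e\zeta_e^T\delta_e\le\frac14\ell_e|\delta_e|^2+4r_e^2|\zeta_e|^2/\ell_e$. Since $X$ lies in the range of $L\otimes I$ and $\sum_e\ell_e|\delta_e|^2=\sqrt t\,X^T(L\otimes I)X$, we also have
\begin{equation}\label{force}
2X^T(I\otimes G^{-1})U\le\frac14\sum_e\ell_e|\delta_e|^2+c\,Q,\qquad Q:=\frac{U^T(L^+\otimes I)U}{\sqrt t}.
\end{equation}
Thus $\dot V\le F+cQ+c|\eta|\sqrt V$, where $F:=4\sum_er_e^2|\zeta_e|^2/\ell_e$. We integrate, take the supremum over $[1,t]$, and absorb $\sup\sqrt V$ with Young's inequality:
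\begin{equation}\label{Vbound}
V(t)\le2V(1)+2\int_1^\infty F\,ds+c\Big(\int_1^\infty|\eta|\,ds\Big)^2+c\int_1^tQ\,ds.
\end{equation}
The indicator in $\eta_e$ is at most $2|r_e|/\ell_e$. H\"older's inequality and (\ref{claim}) then give
$$
\E F(t)\le c|\nu|^2t^{-6/5},\qquad\big\||\eta(t)|\big\|_2\le c|\nu|\,t^{-11/10},
$$
in which the factors $w_e$ have cancelled. Both bounds are integrable. Moreover, $|k-\ell|^2\le cV+2\sup_t|r(t)|^2$ and $|w|^2\le cN$. It follows from (\ref{Vbound}) that there is a random variable $Z\ge0$ such that, as long as the solution exists,
\begin{equation}\label{key}
|k(t)-w\sqrt t|^2\le Z^2+c\int_1^tQ\,ds,\qquad\E Z^2\le c\big(N+|\nu|^2+|k(1)|^2+|\tilde Y(1)|^2\big).
\end{equation}
If $|U|=o(t^{1/4})$, then $Q\to0$. Hence $k(t)/\sqrt t\to w$, which is (\ref{main}) in view of (\ref{profile}).

It remains to bound $\tilde Y$. Each mode $\xi$ has the form $e^{-\theta(t)}\hat\beta(e^{2\theta(t)}v_\mu(t))$, where $\theta(t)=\frac23\mu t^{3/2}$ and $\hat\beta$ is a Brownian motion. The Law of the Iterated Logarithm and (\ref{var}) give $|\Xi|^2=O(t^{-1/2}\log t)$. For large $t$ we have $|k_e-\ell_e|\le\ell_e/2$. Writing $k_ez_e-\ell_e\zeta_e=k_e\delta_e+(k_e-\ell_e)\zeta_e$ in (\ref{V0}) and using (\ref{force}), we get
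$$
\dot V_0\le-\frac14\sum_e\ell_e|\delta_e|^2+\frac12\sum_e\ell_e|\zeta_e|^2+cQ\le-\frac{\lambda_2}{c}\sqrt t\,V_0+O(\log t).
$$
Comparison with a large multiple of $t^{-1/2}\log t$ yields $V_0=O(t^{-1/2}\log t)$, and the bound on $\tilde Y=X+\Xi$ follows. \hfill$\Box$

\begin{remark}\label{growth}
The growth condition in Theorem \ref{limit} takes the place of the boundedness hypothesis in \cite{SA}. It holds almost surely if the $f_i$ are polynomially bounded and dissipative in the sense that $x^TPf_i(x)\le a_0-a_1|x|^2$ with $a_1>0$. Examples are the bistable system $f(x)=x-x^3$ and the FitzHugh-Nagumo oscillator coupled through its voltage.

To see this, let $\Theta:=1+\sum_ix_i^TPx_i$. By Assumption \ref{match}, the coupling contributes $-2\sum_ek_e|z_e|^2\le0$ to the drift of $\Theta$. For each integer $m\ge1$, It\^o's formula then gives
$$
d\Theta^m\le(a_2-a_3\Theta^m)\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le a_2\Theta^{2m}dt,
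$$
with a local martingale $\mathcal M$ and constants $a_2,a_3>0$ that depend on $m$ and the system. Since $\dot k_e$ is bounded by a multiple of $\Theta$, localization shows that the solution is global and $\sup_t\E\Theta^m<\infty$ for all $m$. Doob's inequality then bounds $\E\sup_{[j,j+1]}\Theta^m$ uniformly in $j$. By the Borel-Cantelli Lemma, $|x_i(t)|=O(t^\epsilon)$ almost surely for every $\epsilon>0$, and the same holds for $|U(t)|$.
\end{remark}

\begin{remark}
The limit (\ref{main}) makes precise the sense in which adaptation finds bottlenecks. It equals one if and only if $e$ belongs to every spanning tree, that is, if and only if $e$ is a bridge. Since a spanning tree crosses every cut, a cut with $m$ links contains one whose limit is at least $1/m$. In contrast, the limits over the links within any set of $m$ nodes sum to at most $m-1$, so their average over a clique is at most $2/m$. These statements hold for every choice of the gains.
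\end{remark}

\begin{example}\label{barbell}
Consider a barbell of the kind simulated in \cite{SA}: complete graphs on $\{1,\dots,4\}$ and $\{5,\dots,8\}$ joined by the link $\{4,5\}$, with $f_i(x)=x-x^3$, $B=C=\gamma_e=1$ and $k(0)=0$.

First let $D=0$. The cube $[0.8,1.2]^8$ is invariant. Since $f_i'\le-0.9$ on $[0.8,1.2]$, the spread $\max_ix_i-\min_ix_i$ decays at a uniform exponential rate, so the final weights depend continuously on the initial state in this cube. Choose distinct values $x_1(0),\dots,x_4(0)$ in $(0.8,1.2)$ and set $x_{9-i}(0)=x_i(0)$. By symmetry $k_{45}\equiv0$, while all other weights become positive. Thus the bottleneck receives the strictly \emph{smallest} weight for an open set of initial states.

Now let $D=\sigma>0$. Equation (\ref{profile}) is solved by $w_{45}=\sigma$ and $w_e=\sigma/\sqrt2$ elsewhere, because a spanning tree uses three of the six links in each clique. By Theorem \ref{limit} and Remark \ref{growth}, $k_{45}(t)/k_e(t)\to\sqrt2$ almost surely for every other link $e$ and every initial state.
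\end{example}

\section{Large Networks}

One might expect the weights to become informative only after the slowest mode of the network has relaxed. The next theorem shows that this is not the case on average over the links. The spectral gap enters the error only through the term that contains the node dynamics.

\begin{theorem}\label{uniform}
Suppose Assumption \ref{match} holds. There is a constant $c$, depending only on $B,C,D,\underline\gamma,\overline\gamma$, such that for every connected graph the solution of (\ref{sys})-(\ref{update}) almost surely satisfies
\begin{equation}\label{iss}
|k(t)-w\sqrt t|^2\le Z^2+c\int_0^t\frac{U^T(L^+\otimes I)U}{\sqrt{1+s}}\,ds
\end{equation}
on its interval of existence, where $Z$ is a random variable with $\E Z^2\le c(N+|k(0)|^2+|\tilde Y(0)|^2)$. In particular, for consensus dynamics $f_i\equiv0$ the solution is global and
\begin{equation}\label{free}
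\E\sup_{t\ge0}\sum_e\big(k_e(t)-w_e\sqrt t\,\big)^2\le c\big(N+|k(0)|^2+|\tilde Y(0)|^2\big).
\end{equation}
\hfill$\Box$
\end{theorem}

\noindent{\bf Proof of Theorem \ref{uniform}:}
Undoing the shift of the clock changes $w\sqrt t$ by at most $|w|\le c\sqrt N$. When $f_i\equiv0$, (\ref{Vbound}) bounds $k$ and $\tilde Y$, and thus the drift in (\ref{sys}), on finite intervals, so the solution is global. In view of (\ref{key}), it remains to prove
\begin{equation}\label{graph}
|\nu|^2=\sum_e\big(b_e^T(L^+)^{7/5}b_e\big)^2\le cN.
\end{equation}
We use only the following consequences of (\ref{kirchhoff})-(\ref{wR}):
\begin{equation}\label{Rbounds}
R_e\le c,\qquad R_e\le c\,w_e,\qquad\sum_eR_e^2\le cN.
\end{equation}

Let $h_e:=L^+b_e$ be the potential of a unit current between the endpoints of $e$. By the maximum principle its extreme values are attained at these endpoints, so any two of its entries differ by at most $R_e$. Since the entries sum to zero,
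\begin{equation}\label{maxp}
|h_e|_\infty\le R_e,
\end{equation}
where $|\cdot|_\infty$ is the maximum norm. Adding these potentials along a path also shows that the effective resistance between the ends of a path with $d$ links is at most $cd$.

We next show, by a resistance argument of the type used in \cite{LOG}, that
\begin{equation}\label{agmon}
|u|_\infty^4\le c\,|u|^2\,u^TLu\qquad\mbox{whenever }\one^Tu=0.
\end{equation}
We may assume that $u_i=|u|_\infty>0$ for some $i$. Follow a simple path from $i$ to a node where $u$ is negative, and stop at the first node $j$ with $u_j<u_i/2$. If this takes $d$ steps, then $|u|^2\ge d\,u_i^2/4$. By the Cauchy-Schwarz inequality, $(u_i-u_j)^2$ is at most $u^TLu$ times the effective resistance between $i$ and $j$, so $u_i^2/4\le c\,d\,u^TLu$. Eliminating $d$ gives (\ref{agmon}).

Let $H(s):=e^{-sL}$, which is symmetric and stochastic with positive entries for $s>0$. For $u=L^5H(s)h_e$, the spectral theorem and $h_e^TLh_e=R_e$ give $|u|^2\le cR_es^{-9}$ and $u^TLu\le cR_es^{-10}$. It follows from (\ref{maxp}) and (\ref{agmon}) that every entry $\varphi(s)$ of $H(s)h_e$ satisfies
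$$
|\varphi(s)|\le R_e,\qquad|\varphi^{(5)}(s)|\le cR_e^{1/2}s^{-19/4}.
$$
The Landau-Kolmogorov inequality on a half-line \cite{KZ} states that $\sup|\varphi'|\le c\,(\sup|\varphi|)^{4/5}(\sup|\varphi^{(5)}|)^{1/5}$. We apply it on $[s,\infty)$ and note that $\frac{d}{ds}H(s)h_e=-H(s)b_e$:
\begin{equation}\label{sup}
|H(s)b_e|_\infty\le cR_e^{9/10}s^{-19/20}.
\end{equation}

To sum over the links, we use the dissipation of an entropy-like quantity. Related uses of entropy and of probability-weighted Cauchy-Schwarz inequalities appear in \cite{BDKY,SRS}. Let $\epsilon=1/10$ and, for $e=\{i,j\}$, define
$$
I_e(s):=\sum_{v=1}^N(H_{iv}-H_{jv})(H_{iv}^\epsilon-H_{jv}^\epsilon),
$$
where the powers are taken entrywise. Since $\sum_v(H_{iv}+H_{jv})=2$,
$$
|Hb_e|^4\le2\sum_v\frac{(H_{iv}-H_{jv})^4}{H_{iv}+H_{jv}}\le2|Hb_e|_\infty^{2-\epsilon}\sum_v\frac{(H_{iv}-H_{jv})^2}{(H_{iv}+H_{jv})^{1-\epsilon}}\le\frac2\epsilon\,|Hb_e|_\infty^{2-\epsilon}I_e,
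$$
where the last step is the Mean Value Theorem. Because $\frac9{10}(2-\epsilon)>1$, (\ref{Rbounds}) and (\ref{sup}) yield
$$
|H(s)b_e|^4\le c\,s^{-\kappa}\,w_eI_e(s),\qquad\kappa:=\frac{19}{20}\cdot\frac{19}{10}>\frac95.
$$
The function $\Phi(s):=\sum_{i,v}H_{iv}(s)^{1+\epsilon}$ is nonnegative, with $\Phi(0)=N$ and $\Phi'=-(1+\epsilon)\sum_ew_eI_e$. Thus,
\begin{equation}\label{dissip}
\int_0^\infty s^\kappa\sum_e|H(s)b_e|^4\,ds\le cN.
\end{equation}

Finally, the spectral theorem gives $\nu_e=c\int_0^\infty s^{2/5}|H(s)b_e|^2ds$ and $\int_0^\infty|H(s)b_e|^2ds=R_e/2$. We split the first integral at $s=1$ and apply the Cauchy-Schwarz inequality:
$$
\nu_e^2\le cR_e^2+c\Big(\int_1^\infty s^{4/5-\kappa}ds\Big)\int_1^\infty s^\kappa|H(s)b_e|^4ds.
$$
The integral in parentheses is finite because $\kappa>9/5$. Summing over $e$ and using (\ref{Rbounds}) and (\ref{dissip}), we obtain (\ref{graph}). \hfill$\Box$

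\begin{remark}
Suppose $f_i\equiv0$ and $|k(0)|^2+|\tilde Y(0)|^2\le N$. Since $\sum_e|k_e^2/t-w_e^2|\le|k/\sqrt t-w|\,|k/\sqrt t+w|$, inequality (\ref{free}) implies
$$
\E\sup_{t\ge T}\ \frac{1}{\sum_e\pi_e(w)}\sum_e\Big|\frac{k_e(t)^2}{\sigma^2\gamma_et}-\pi_e(w)\Big|\le\frac c{\sqrt T},\qquad T\ge1,
$$
on every connected graph. This is a bound on the average error, and it does not assert that each individual link is accurate after a time independent of $N$.

The order $N$ in (\ref{free}) cannot be lowered. Take a path with $B=C=D=\gamma_e=1$ and zero initial data, so that $w_e=1$. Then $\E\sum_ix_i^2\le Nt$, which gives $\E\sum_ek_e\le2Nt^2$. At $t=1/4$ it follows that $\E|k-w\sqrt t|^2\ge(N-1)/16$.
\end{remark}

\section{Identical Scalar Compartments}

The node dynamics are absent from (\ref{main}). We now show that, for scalar models such as that of Example \ref{barbell}, they reappear in the constant term of $k(t)$ through a single number.

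\begin{assumption}\label{scalar}
$n=p=1$, $B=C=1$, $D=\sigma>0$, and $f_i=f$ for all $i$, where $f$ is a polynomial of odd degree with negative leading coefficient.
\end{assumption}

Let $\varpi$ be the probability density proportional to $\exp\big(\frac{2N}{\sigma^2}\int_0^xf\big)$, and define
$$
\Lambda:=\int_\R f'(x)\varpi(x)\,dx.
$$
This is the Lyapunov exponent of the synchronized dynamics $dx=f(x)dt+\sigma N^{-1/2}d\beta$. Define $K\in\R^{M\times M}$ and $\omega\in\R^M$ by
$$
K_{ee'}:=(b_e^TL^+b_{e'})^2,\qquad\omega_e:=|L^+b_e|^2.
$$
The matrix $K$ is positive definite, because $u^TKu$ is the squared Frobenius norm of $(L^+)^{1/2}L(u)(L^+)^{1/2}$.

\begin{theorem}\label{constant}
Suppose Assumption \ref{scalar} holds. Then, for every initial condition with $k(0)\ge0$,
\begin{equation}\label{second}
\lim_{t\to\infty}\big(k(t)-w\sqrt t\,\big)=\Lambda K^{-1}\omega\qquad\mbox{almost surely}.
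\end{equation}
In particular, if $e$ is a bridge that separates $N_1$ nodes from $N_2$ nodes, then
\begin{equation}\label{bridge}
k_e(t)=\sigma\sqrt{\gamma_et}+\Lambda\,\frac{N_1N_2}{N}+o(1).
\end{equation}
\hfill$\Box$
\end{theorem}

\noindent{\bf Proof of Theorem \ref{constant}:}
We write $\tO(t^{-b})$ for a continuous adapted process that is almost surely $O(t^{-b+\epsilon})$ for every $\epsilon>0$. We write $u\simeq u'$ if $\int_1^t(u-u')ds$ almost surely has a finite limit. Note that $\int\tO(t^{-b})dt$ converges when $b>1$. The integral $\int\tO(t^{-b})dW$ converges when $b>1/2$, since its quadratic variation is then finite. The proof averages three times, each time by applying It\^o's formula to a corrector that tends to zero, as in the perturbed test function method \cite{kushner}.

Let $\bar x$ be the average of the $x_i$ and let $\tilde x:=\tilde Y$. By Remark \ref{growth} and Theorem \ref{limit}, $\bar x=\tO(1)$ and $\tilde x=\tO(t^{-1/4})$. Taylor's formula gives $U=f'(\bar x)\tilde x+\tO(t^{-1/2})$. Thus $Q=\tO(t^{-1})$, and (\ref{key}) shows that
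$$
\Delta:=k-w\sqrt t=\tO(1).
$$
With $A:=f'(\bar x)I-L(\Delta)=\tO(1)$ and the standard Brownian motion $\bar W:=N^{-1/2}\sum_iW_i$, we have
\begin{align}
d\tilde x&=\big(-\sqrt t\,L\tilde x+A\tilde x+\tO(t^{-1/2})\big)dt+\sigma\Pi\,dW,\nonumber\\
d\bar x&=\big(f(\bar x)+\tO(t^{-1/2})\big)dt+\sigma N^{-1/2}d\bar W.\label{xbar}
\end{align}
Define
$$
\Sigma:=\tilde x\tilde x^T-\frac{\sigma^2}{2\sqrt t}L^+=\tO(t^{-1/2}),\qquad\mathcal L(\Sigma):=L\Sigma+\Sigma L.
$$
The operator $\mathcal L$ is invertible on the symmetric matrices that annihilate $\one$. From (\ref{wR}) we have $\dot\Delta_e=\gamma_eb_e^T\Sigma b_e$, and It\^o's formula gives
\begin{equation}\label{dSigma}
d\Sigma=\big(-\sqrt t\,\mathcal L(\Sigma)+A\tilde x\tilde x^T+\tilde x\tilde x^TA+\tO(t^{-3/4})\big)dt+\tO(t^{-1/4})\,dW.
\end{equation}

First, since $t^{-1/2}\Sigma\to0$, equation (\ref{dSigma}) implies
\begin{equation}\label{avg1}
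\mathcal L(\Sigma)\simeq t^{-1/2}\big(A\tilde x\tilde x^T+\tilde x\tilde x^TA\big).
\end{equation}
Second, every entry $a$ of $A$ satisfies $da=\tO(1)dt+\tO(1)dW$, so
$$
d(t^{-1}a\Sigma)=-t^{-1/2}a\,\mathcal L(\Sigma)\,dt+\tO(t^{-5/4})dt+\tO(t^{-5/4})dW.
$$
Inverting $\mathcal L$, we get $t^{-1/2}a\Sigma\simeq0$. We may therefore replace $\tilde x\tilde x^T$ by $\sigma^2L^+/(2\sqrt t)$ in (\ref{avg1}). Because $A$ commutes with $\Pi$, we have $AL^++L^+A=\mathcal L(L^+AL^+)$, and thus $\Sigma\simeq\frac{\sigma^2}{2t}L^+AL^+$. With $\Gamma:=\mathrm{diag}(\gamma_e)$, it follows that
\begin{equation}\label{avg2}
\dot\Delta\simeq\frac{\sigma^2}{2t}\,\Gamma\big(f'(\bar x)\,\omega-K\Delta\big).
\end{equation}
Third, let $\chi$ be a function with
$$
\chi'(x)=\frac{2N}{\sigma^2\varpi(x)}\int_{-\infty}^x(f'-\Lambda)\varpi\,ds=-\frac{2N}{\sigma^2\varpi(x)}\int_x^\infty(f'-\Lambda)\varpi\,ds,
$$
so that $\frac{\sigma^2}{2N}\chi''+f\chi'=f'-\Lambda$. For large $|x|$ we have $\varpi(s)/\varpi(x)\le e^{-|s-x|}$ on the tail beyond $x$, so $\chi'$ and $\chi$ are polynomially bounded. It\^o's formula for $\chi(\bar x)/t$ and (\ref{xbar}) then give $(f'(\bar x)-\Lambda)/t\simeq0$.

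Let $\hat\Delta:=\Delta-\Lambda K^{-1}\omega$ and $\mathcal A:=\frac{\sigma^2}2\Gamma K$. The eigenvalues of $\mathcal A$ are positive. By (\ref{avg2}) and the last step, the function
$$
J(t):=\hat\Delta(t)+\int_1^t\mathcal A\hat\Delta(s)\,\frac{ds}s
$$
converges almost surely. The difference $u:=\hat\Delta-J+J(\infty)$ satisfies $t\dot u=-\mathcal Au-\mathcal A(J-J(\infty))$. In the time variable $\log t$, this is an exponentially stable linear system with a vanishing input. Thus $u\to0$ and $\hat\Delta\to0$, which proves (\ref{second}).

If $e$ is a bridge, then $L^+b_e$ has mean zero, is constant on each side of $e$, and jumps by $1/w_e$ across it. Hence $K_{ee'}=0$ for $e'\ne e$, $K_{ee}=w_e^{-2}$, and $\omega_e=w_e^{-2}N_1N_2/N$. Since $w_e=\sigma\sqrt{\gamma_e}$ by (\ref{profile}), we obtain (\ref{bridge}). \hfill$\Box$

\begin{example}
For the noisy barbell of Example \ref{barbell}, Theorem \ref{constant} gives $k_{45}(t)=\sigma\sqrt t+2\Lambda+o(1)$. Here $\Lambda$ is the mean of $1-3x^2$ under the density proportional to $\exp((8x^2-4x^4)/\sigma^2)$. If the network is run twice, from different initial conditions and with independent noises, then all weights diverge in both runs, yet the difference between the two weight vectors tends to zero almost surely.
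\end{example}

\begin{thebibliography}{99}

\bibitem{delellis} P.~DeLellis, M.~di~Bernardo, and F.~Garofalo, ``Novel decentralized adaptive strategies for the synchronization of complex networks,'' \emph{Automatica}, vol.~45, no.~5, pp.~1312--1318, 2009.

\bibitem{yu} W.~Yu, P.~DeLellis, G.~Chen, M.~di~Bernardo, and J.~Kurths, ``Distributed adaptive control of synchronization in complex networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, no.~8, pp.~2153--2158, 2012.

\bibitem{SA} S.~Y.~Shafi and M.~Arcak, ``An adaptive algorithm for synchronization in diffusively coupled systems,'' arXiv:1309.1794, 2013.

\bibitem{zhou} C.~Zhou and J.~Kurths, ``Dynamical weights and enhanced synchronization in adaptive complex networks,'' \emph{Physical Review Letters}, vol.~96, 164102, 2006.

\bibitem{kempton} L.~Kempton, G.~Herrmann, and M.~di~Bernardo, ``Self-organization of weighted networks for optimal synchronizability,'' arXiv:1505.07279, 2015.

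\bibitem{ioannou} P.~A.~Ioannou and P.~V.~Kokotovi\'c, ``Instability analysis and improvement of robustness of adaptive control,'' \emph{Automatica}, vol.~20, no.~5, pp.~583--594, 1984.

\bibitem{semenov} V.~V.~Semenov, ``Stochastic resonance in adaptive dynamical networks,'' arXiv:2610.11367, 2026.

\bibitem{ren} J.~Ren, W.-X.~Wang, B.~Li, and Y.-C.~Lai, ``Noise bridges dynamical correlation and topology in coupled oscillator networks,'' \emph{Physical Review Letters}, vol.~104, 058701, 2010.

\bibitem{teixeira} A.~S.~Teixeira, P.~T.~Monteiro, J.~A.~Carri\c{c}o, M.~Ramirez, and A.~P.~Francisco, ``Spanning edge betweenness,'' in \emph{Workshop on Mining and Learning with Graphs}, 2013.

\bibitem{LOG} R.~Lyons and S.~Oveis~Gharan, ``Sharp bounds on random walk eigenvalues via spectral embedding,'' arXiv:1211.0589, 2012.

\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

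\bibitem{janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.

\bibitem{KZ} M.~K.~Kwong and A.~Zettl, \emph{Norm Inequalities for Derivatives and Differences}, Lecture Notes in Mathematics, vol.~1536. Springer, 1992.

\bibitem{BDKY} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin, ``Disorder, entropy and harmonic functions,'' \emph{Annals of Probability}, vol.~43, no.~5, pp.~2332--2373, 2015.

\bibitem{SRS} A.~Schild, S.~Rao, and N.~Srivastava, ``Localization of electrical flows,'' arXiv:1708.01632, 2017.

\bibitem{kushner} H.~J.~Kushner, \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\end{thebibliography}
\end{document}
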